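# Estimation in Nonlinear Recurrent Models with Fewer Inputs than States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recurrent model $x_t=\nabla f(Ax_{t-1}+Bu_{t-1})$ of Bahmani and Romberg when the input dimension $p$ is smaller than the state dimension $n$. The results compare two angles: $\vartheta=\arcsin\frac{\kappa-1}{\kappa+1}$, where $\kappa$ is the condition number of $f$, and the margin $\gamma$ by which $(A,B)$ passes the Hautus controllability test. If $\vartheta<\gamma$, a convex program recovers $(A,B)$ from $O(n)$ observations for every such $f$. For contractive dynamics with Gaussian input, the excitation is then at least inverse polynomial in $p$. It is dimension-free if, in addition, $A$ is a scaled orthogonal matrix and $2\vartheta<\gamma$. Both thresholds are sharp, and between them a general $f$ can be polynomially worse than every quadratic one. For random orthogonal $A$, the critical input ratio for recovery is $p/n=(\kappa-1)/(\kappa+1)$, and the critical condition number for dimension-free excitation is $3+2\sqrt2$.

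## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a known differentiable convex function with $\nabla f(0)=0$. Bahmani and Romberg (2020) introduced the recursion
$$x_t=\nabla f(y_t),\qquad y_t=Ax_{t-1}+Bu_{t-1},\qquad x_0=0, \tag{1}$$
driven by i.i.d. inputs $u_t\in\mathbb R^p$. The matrices $A$ and $B$ are to be estimated from one trajectory of inputs and states.

If $B$ has rank $n$, the latest input moves the state in every direction. If $p<n$, some directions are reached only after the input has passed through $\nabla f$ several times. A gradient map can rotate vectors, so it may steer the signal away from those directions. This raises the following question.

**Problem.** Suppose that $p<n$. When does one trajectory determine $(A,B)$ for every $f$ of a given condition number, and how well conditioned is the estimation? Is a quadratic $f$, for which (1) is linear, the worst case?

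We show that a linear-algebraic test on $(A,B)$ guarantees recovery for the whole nonlinear class. For shift registers and for random orthogonal $A$, quadratic functions determine the threshold for recovery. They do not determine the threshold for good conditioning: for shift registers, general $f$ lowers the critical angle by a factor of exactly two.

### 1.1 Related work

Oymak (2019) analyzes (1) for coordinatewise increasing activations and Gaussian input, under the hypothesis $p\ge n$. Bahmani and Romberg (2020) consider nearly linear gradient maps. Their theorem requires $B$ to keep rank $n$ after any column is deleted, so that $p>n$. We use their estimator but not their theorem.

In the related models of Foster et al. (2020), Kowshik et al. (2021) and Sattar and Oymak (2022), nondegenerate noise is added to the state at each step and excites all directions at once. Musavi et al. (2026) treat analytic features, also with nondegenerate process noise, and leave open how their small-ball constants depend on the dimension. Boullé et al. (2026) prove a qualitative zero–one law for analytic systems. Our setting has no process noise, and $\nabla f$ need only be Lipschitz. We know of no published excitation bound for this class when $p<n$.

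For linear systems, excitation is governed by the controllability Gramian (Simchowitz et al., 2018), and systems with few inputs can be exponentially hard to learn (Tsiamis and Pappas, 2021). Our angle $\gamma$ quantifies the test of Hautus (1969). It is a multiplicative relative of the distance to uncontrollability (Eising, 1984; Karow and Kressner, 2009), which concerns constant linear perturbations.

Several ingredients of our proofs have classical origins.

- The angle $\vartheta$ is the operator angle of Gustafson (1968). The number $3+2\sqrt2$ is the threshold for positivity of the symmetrized product of two positive definite matrices (Strang, 1962).
- Lemma 5 adapts the difference-quotient argument behind Rademacher's theorem, and Lemma 6 starts from a discrete Clark–Ocone projection.
- Lemma 7 is a version of the martingale small-ball method of Simchowitz et al. (2018).
- The oscillations in Lemma 8 are in the spirit of the corrugations of Nash (1954).
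- Lemma 9 is a discrete counterpart of the bound $\lambda_2/\lambda_1\le4$ of Ashbaugh and Benguria (1989) for one-dimensional Schrödinger operators.

### 1.2 The estimator

Put $z_t=(x_t,u_t)\in\mathbb R^{n+p}$ and $\Theta_\star=[A\ \ B]$. The estimator of Bahmani and Romberg, with their normalizing constant set to one, is
$$\widehat\Theta\in\operatorname*{argmin}_{\Theta}\ \sum_{t=1}^T f(\Theta z_{t-1})-\langle x_t,\Theta z_{t-1}\rangle. \tag{2}$$
The gradient of this convex objective vanishes at $\Theta_\star$. Let
$$\Sigma=\sum_{t=0}^{T-1}z_tz_t^\top .$$
If $f$ is $\lambda$-strongly convex and $\Lambda$-smooth, the modulus of strong convexity of (2) lies between $\lambda\,\lambda_{\min}(\Sigma)$ and $\Lambda\,\lambda_{\min}(\Sigma)$. We call $\lambda_{\min}(\Sigma)/T$ the *excitation*.

Positive excitation gives $\widehat\Theta=\Theta_\star$. Conversely, if $\Sigma w=0$ with $w\neq0$, then all the matrices $\Theta_\star+aw^\top$ produce the same data, and no estimator can distinguish them.

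### 1.3 Assumptions

Throughout, $1\le p<n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator and Hilbert space norms. For random vectors, $\|V\|^2=\mathbb E|V|^2$, and inner products are taken in $L^2$ when they appear with this norm.

**Assumption 1** (the nonlinearity). The function $f$ belongs to the class $\mathcal F$ of $\lambda$-strongly convex, $\Lambda$-smooth functions with $\nabla f(0)=0$.

Put $\kappa=\Lambda/\lambda$, $m=(\Lambda+\lambda)/2$, $r=(\Lambda-\lambda)/2$ and $\vartheta=\arcsin(r/m)$. The convexity and smoothness conditions together are equivalent to
$$|\nabla f(y)-\nabla f(y')-m(y-y')|\le r|y-y'|\qquad\text{for all }y,y'. \tag{3}$$

**Lemma 1.**

(a) If $q\ne0$ and $\|y-mq\|\le r\|q\|$ in a real Hilbert space, then $\lambda\|q\|\le\|y\|\le\Lambda\|q\|$ and $\langle q,y\rangle\ge\cos\vartheta\,\|q\|\|y\|$.

(b) If unit vectors $a,a'\in\mathbb R^d$ make an angle $\phi\le\pi/2$, there is a symmetric $S$ with $\|S\|=\sin\phi$ and $(I+S)a=\cos\phi\;a'$.

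*Proof.* The norm bounds in (a) follow from the triangle inequality. Also,
$$2m\langle q,y\rangle\ge\|y\|^2+(m^2-r^2)\|q\|^2\ge2m\cos\vartheta\,\|q\|\|y\|.$$
In (b), the vector $\cos\phi\,a'-a$ has length $\sin\phi$. Let $S$ be $\sin\phi$ times a reflection taking $a$ to the direction of this vector. ∎

Let $K=\ker B^\top$, let $P$ be the orthogonal projection onto $K$, and let $P^\perp=I-P$. Define the *Hautus angle* $\gamma\in[0,\pi/2]$ by
$$\cos\gamma=\max_{0\ne v\in K+iK}\frac{|v^*A^\top v|}{|v|\,|A^\top v|},$$
with $\gamma=0$ if $A^\top$ is not injective on $K$. By the Hautus test, $\gamma>0$ exactly when $(A,B)$ is controllable.

**Assumption 2** (the parameters). For given positive numbers $a_\pm$, $b_\pm$ and $\gamma_0$:

1. $\|A\|\le a_+$, and $|A^\top v|\ge a_-|v|$ for $v\in K$;
2. the $p$ singular values of $B$ lie in $[b_-,b_+]$;
3. $\gamma\ge\gamma_0$.

The angle enters the positive results only through the next inequality.

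**Lemma 2.** Under Assumption 2, every finitely supported sequence $(V_j)$ of square-integrable $K$-valued random vectors satisfies
$$\sum_j\langle V_j,A^\top V_{j-1}\rangle\le\cos\gamma_0\Big(\sum_j\|V_j\|^2\Big)^{1/2}\Big(\sum_j\|A^\top V_j\|^2\Big)^{1/2}. \tag{4}$$

*Proof.* Let $\widehat V(s)=\sum_jV_je^{ijs}\in K+iK$. The left side equals $\mathbb E\frac1{2\pi}\int_0^{2\pi}e^{is}\widehat V^*A^\top\widehat V\,ds$. Apply the definition of $\gamma$, the Cauchy–Schwarz inequality and Parseval's identity. ∎

Our last assumption is used only for quantitative bounds.

**Assumption 3** (Gaussian input and contraction). The inputs are standard Gaussian, and $\Lambda a_+<1$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\lambda,\Lambda,a_\pm,b_\pm,\gamma_0$. They may change from line to line, and never depend on $n$, $p$ or $f$.

## 2 Main results

**Theorem 1.** Suppose that Assumptions 1 and 2 hold with $\vartheta<\gamma_0$, and let $\delta\in(0,1)$.

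(i) If the input has a density and $T\ge C(n+p)$, then almost surely $\Sigma\succ0$, and (2) recovers $(A,B)$ exactly.

(ii) Under Assumption 3, if $T\ge C\big((n+p)\log(2p)+\log(1/\delta)\big)$, then with probability at least $1-\delta$,
$$\lambda_{\min}(\Sigma)\ge(2p)^{-C}\,T .$$

(iii) Under Assumption 3, let $A=\alpha R$ with $\alpha>0$ and $R$ orthogonal. Suppose that $2\vartheta<\gamma_0$, or that $f$ is quadratic. If $T\ge C\big(n+p+\log(1/\delta)\big)$, then with probability at least $1-\delta$,
$$\lambda_{\min}(\Sigma)\ge cT .$$

The converse needs one definition. The pair $(\alpha R,B)$ has a *delay line* of length $k\ge2$, width $N\ge1$ and gain $b>0$ if some subspace $\mathcal E$ of dimension $N+1$ has these properties:

- $\mathcal E,R\mathcal E,\dots,R^{k-1}\mathcal E$ are mutually orthogonal;
- $R^j\mathcal E\subseteq K$ for $1\le j<k$;
- $|B^\top e|\ge b|e|$ for $e\in\mathcal E$.

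**Theorem 2.**

(i) Suppose that a real vector $0\neq v\in K$ satisfies $|\langle v,A^\top v\rangle|\ge\cos\vartheta\,|v||A^\top v|$. Then there is a quadratic $f\in\mathcal F$ for which $\Sigma$ is singular for every input sequence and every $T$.

(ii) Let $A=\alpha R$ with $R$ orthogonal and $0<\Lambda\alpha<1$. Let $\|B\|\le b_+$, and let the input be standard Gaussian. Suppose there is a delay line of length $k$, width $N$ and gain $b$, with $k\vartheta>\pi/2$. Then some $f\in\mathcal F$ satisfies
$$\mathbb E\,\lambda_{\min}(\Sigma)\le CT/\sqrt N\qquad\text{for every }T,$$
where $C$ depends only on $\lambda,\Lambda,\alpha,b_+,b,k$.

The exponent in Theorem 1(ii) comes from a compactness argument and is not explicit. Theorem 2(i) uses real vectors while $\gamma$ uses complex ones, so we do not claim a characterization for every pair $(A,B)$. The two criteria match in both examples below. The functions in Theorem 2 depend on $(A,B)$, so the thresholds concern the class $\mathcal F$, and a particular activation may need fewer inputs.

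## 3 Examples

We first take a shift register. Let $n=kp$ with $k\ge2$ fixed, and split the state into $k$ blocks. Let $R$ send each block to the next one cyclically, and let $B$ copy the input into the first block.

**Corollary 1.** For this system, with $A=\alpha R$, fixed $0<\Lambda\alpha<1$, Gaussian input and $p\ge2$, the worst-case excitation in the sense of Theorems 1 and 2 is as follows.

| Range of $\vartheta$ | Quadratic $f\in\mathcal F$ | All $f\in\mathcal F$ |
|---|---|---|
| $\vartheta<\pi/(2k)$ | at least $c$ | at least $c$ |
| $\pi/(2k)<\vartheta<\pi/k$ | at least $c$ | between $(2p)^{-C}$ and $Cp^{-1/2}$ |
| $\vartheta\ge\pi/k$ | $0$ | $0$ |

*Proof.* A vector of $K+iK$ has blocks $0,v_2,\dots,v_k$, and $v^*R^\top v=\sum_{j=2}^{k-1}v_j^*v_{j+1}$. The path on $k-1$ vertices has largest eigenvalue $2\cos(\pi/k)$. Hence $\gamma=\pi/k$, and a real vector attains the maximum. The first block is a delay line of length $k$, width $p-1$ and gain $1$. ∎

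So both angle conditions in Theorem 1 are sharp, and a polynomial loss in part (ii) is unavoidable.

Next we take the ensemble used in the simulations of Bahmani and Romberg, but with $p<n$. Let $A=\alpha R$, with $\alpha>0$ fixed and $R$ a Haar orthogonal matrix. Let $n\to\infty$ and $p/n\to\tau\in(0,1)$. Let $B$ be independent of $R$, with singular values in a fixed interval $[b_-,b_+]$ with probability tending to one. Independent $N(0,1/n)$ entries are an example.

**Corollary 2.** Each of the following holds with probability tending to one over $(A,B)$.

(a) If $\tau>\frac{\kappa-1}{\kappa+1}$, then Theorem 1(i) and (ii) apply to every $f\in\mathcal F$, with constants independent of $n$.

(b) If $\tau<\frac{\kappa-1}{\kappa+1}$, then for some quadratic $f\in\mathcal F$ no trajectory determines $A$.

(c) Under Assumption 3, if $\kappa<3+2\sqrt2$ and $\tau>\sin2\vartheta=\frac{4\sqrt\kappa(\kappa-1)}{(\kappa+1)^2}$, then Theorem 1(iii) applies to every $f\in\mathcal F$. Here $\sin2\vartheta<1$.

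(d) Under Assumption 3, if $\kappa>3+2\sqrt2$, then whatever the value of $\tau<1$, some $f\in\mathcal F$ has $\mathbb E\lambda_{\min}(\Sigma)\le CT/\sqrt n$ for all $T$. The constant may depend on $\tau$.

For instance, any input ratio above $1/3$ suffices for recovery with a leaky ReLU of slope $1/2$. For $\kappa<3+2\sqrt2$ and $\sin\vartheta<\tau\le\sin2\vartheta$, we do not determine whether the excitation in this ensemble is dimension-free.

The corollary rests on the following lemma, proved in Appendix A.

**Lemma 3** (the random ensemble). Both $\cos\gamma$ and $\max\{\langle v,Rv\rangle:v\in K,\ |v|=1\}$ converge in probability to $\sqrt{1-\tau^2}$. If $\tau>1/2$, then with probability tending to one there is a delay line of length $2$ and width at least $(n-p)/8$, whose gain depends only on $\tau$ and $b_-$.

*Proof of Corollary 2.* Since $\gamma\to\arcsin\tau$, parts (a) and (b) follow from Theorems 1 and 2(i). The condition $\kappa<3+2\sqrt2$ means $\vartheta<\pi/4$, which gives (c). In (d) we have $\vartheta>\pi/4$. If $\tau\le1/2$, part (b) applies. Otherwise use Theorem 2(ii) with $k=2$. ∎

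## 4 Proof of the main results

The lemmas stated in this section are proved in Appendix A.

**Proof of Theorem 1.** Fix an integer $L$, a unit vector $w\in\mathbb R^n$ and an arbitrary deterministic initial state. Run (1) for $L$ steps with inputs $U=(u_0,\dots,u_{L-1})$, and put
$$h(U)=\langle w,x_L\rangle .$$
The main task is to show that $h$ does not concentrate at zero.

The maps $U\mapsto x_t$ and $U\mapsto y_t$ are Lipschitz, with constants depending only on $L,\Lambda,a_+,b_+$. At almost every $U$ they are all differentiable, and (3) gives $|(Dx_t-mDy_t)\xi|\le r|Dy_t\,\xi|$ for all $\xi$. The map $Dy_t\,\xi\mapsto(Dx_t-mDy_t)\xi$ is therefore well defined and has norm at most $r$. Extending it by zero on the orthogonal complement of its domain gives
$$Dx_t=H_t\,Dy_t,\qquad\|H_t-mI\|\le r .$$
Define
$$v_0=H_L^\top w,\qquad v_j=H_{L-j}^\top A^\top v_{j-1}\quad(1\le j<L). \tag{5}$$
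Unrolling (1) shows that
$$\nabla_{u_{L-1-j}}h=B^\top v_j. \tag{6}$$
Thus $\nabla h$ can vanish only if the whole sequence (5) stays in $K$. The next lemma excludes this.

**Lemma 4** (no long hidden sequence). There is an integer $L$, depending only on $\vartheta$, $\gamma_0$ and $a_+/a_-$, with the following property. Let $G$ be a linear map on a real Hilbert space, and let $\mathcal K$ be a subspace on which $a_-\|v\|\le\|Gv\|\le a_+\|v\|$. Suppose that (4), with $G$ in place of $A^\top$, holds for finite sequences in $\mathcal K$. Then there are no $v_0,\dots,v_{L-1}\in\mathcal K$ with $v_0\ne0$ and
$$\|v_j-mGv_{j-1}\|\le r\|Gv_{j-1}\|\qquad(1\le j<L).$$

With this $L$, we have $\nabla h\ne0$ almost everywhere. The gradient of a Lipschitz function vanishes almost everywhere on each level set, so $\{h=0\}$ is Lebesgue null.

Put $t_i=i(L+1)-1$, and let $\mathcal G_i$ be generated by the inputs up to time $t_i$. The state $x_{t_i}$ arises from the $\mathcal G_{i-1}$-measurable state $x_{t_{i-1}+1}$ through $L$ fresh inputs, and $u_{t_i}$ is one more fresh input. Given $\mathcal G_{i-1}$, the vector $z_{t_i}$ therefore lies in any prescribed proper subspace with probability zero. Hence $z_{t_1},\dots,z_{t_{n+p}}$ are almost surely linearly independent. This proves (i).

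A large gradient does not make a function large, since the function may oscillate quickly. The other two parts therefore need separate arguments.

**Lemma 5** (polynomial small-ball bound). For Gaussian input and $L$ as in Lemma 4, we have $\mathbb P\big(|h|\ge(2p)^{-C}\big)\ge c$, uniformly in $w$ and the initial state.

**Lemma 6** (dimension-free small-ball bound). Under the hypotheses of (iii), there is a constant $L$ for which $\mathbb P(|h|\ge c)\ge c$, uniformly in $w$ and the initial state.

**Lemma 7** (uniformity over directions). Let Assumption 3 hold. Suppose that, for a constant $L$ and some $\eta\in(0,1/2]$, we have $\mathbb P(|h|\ge\eta)\ge c$ uniformly in $w$ and the initial state. If $T\ge C\big((n+p)\log(1/\eta)+\log(1/\delta)\big)$, then $\lambda_{\min}(\Sigma)\ge c\eta^2T$ with probability at least $1-\delta$.

Lemmas 5 and 7 give (ii). Lemmas 6 and 7 give (iii). ∎

**Proof of Theorem 2.** For (i), take $|v|=1$. If $A^\top v=0$, then $f(y)=m|y|^2/2$ gives $\langle v,x_t\rangle=0$ for all $t$.

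Otherwise, one of the vectors $w=\pm A^\top v/|A^\top v|$ makes an angle $\phi\le\vartheta$ with $v$. Lemma 1(b) gives a symmetric $H$ with $\|H-mI\|\le r$ and $Hw=m\cos\phi\;v$. For $f(y)=y^\top Hy/2$,
$$\langle w,x_t\rangle=m\cos\phi\,\langle A^\top v,x_{t-1}\rangle .$$
This is a multiple of $\langle w,x_{t-1}\rangle$, so it vanishes for all $t$.

For (ii), we use a composition of gradient maps that nearly erases one Gaussian coordinate. Index the coordinates of $\mathbb R^{N+1}$ by $0,\dots,N$.

**Lemma 8** (erasing a coordinate). Let $k\vartheta>\pi/2$ and $b>0$. There are even functions $F_1,\dots,F_k$ on $\mathbb R^{N+1}$, with $\sin\vartheta$-Lipschitz gradients, that have the following property. Let $\xi^0=\xi'+bg$, where $g$ is standard Gaussian and independent of $\xi'$, and put $\xi^j=\xi^{j-1}+\nabla F_j(\xi^{j-1})$. Then
$$\mathbb E(\xi^k_0)^2\le C\,\frac{1+\mathbb E(\xi_0^0)^4}{\sqrt N},\qquad C=C(k,\vartheta,b).$$

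Let the columns of $E_1$ be an orthonormal basis of $\mathcal E$. Put $E_j=R^{j-1}E_1$ and $\mu=\alpha m$, and define
$$f(y)=\frac m2|y|^2+m\sum_{j=1}^k\mu^{2(j-1)}F_j\big(\mu^{1-j}E_j^\top y\big).$$
This function is even. It satisfies (3) because the $E_j$ have orthogonal ranges, so $f\in\mathcal F$.

Write $\chi_t^j=\mu^{1-j}E_j^\top y_t$. Then
$$E_j^\top x_t=m\mu^{j-1}\big(\chi^j_t+\nabla F_j(\chi^j_t)\big).$$
For $j<k$ we have $E_{j+1}^\top B=0$ and $E_{j+1}^\top A=\alpha E_j^\top$, and hence
$$\chi^{j+1}_{t+1}=\chi^j_t+\nabla F_j(\chi_t^j).$$

Let $w$ be column $0$ of $E_k$. For $t<k$ we have $\langle w,x_t\rangle=0$, since $\chi_1^j=0$ for $j\ge2$. For $t\ge k$ we have $\langle w,x_t\rangle=m\mu^{k-1}\xi_0^k$, where the recursion of Lemma 8 starts at
$$\xi^0=E_1^\top Ax_{t-k}+E_1^\top Bu_{t-k}.$$
The second term is an independent Gaussian vector with covariance at least $b^2I$. So the law of $\xi^0$ has the required form.

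The coordinate $\xi^0_0$ is an odd function of the inputs, with Lipschitz constant at most $b_+/(1-\Lambda\alpha)$. It has mean zero, and Gaussian concentration bounds its fourth moment. Thus $\mathbb E\langle w,x_t\rangle^2\le C/\sqrt N$ for all $t$. Testing $\Sigma$ on $(w,0)$ completes the proof. ∎

## A Proofs for technical lemmas

**Proof of Lemma 3.** We use two results from free probability.

- Two independent Haar orthogonal matrices converge strongly to two free Haar unitaries. That is, normalized traces and operator norms of all $*$-polynomials converge almost surely (Collins and Male, 2014, Theorem 1.5). By polynomial approximation, continuous functions of self-adjoint polynomials may be included.
- Let $\mathsf p$ be a projection of trace $q$, free from a self-adjoint $\mathsf s$ with law $\nu$. Then $q^{-1}\mathsf{psp}$ has law $\nu^{\boxplus1/q}$ in the compressed algebra (Nica and Speicher, 2006, Lecture 14).

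The arcsine law on $[-2,2]$ is the free convolution square of the symmetric Bernoulli law. So if $\mathsf s$ is arcsine on $[-1,1]$, then $\mathsf{psp}$ has the Kesten–McKay law of degree $2/q$, dilated by $q/2$. Its density is
$$\frac{\sqrt{q(2-q)-x^2}}{\pi q(1-x^2)},\qquad x^2\le q(2-q). \tag{7}$$

By conjugation invariance of $R$, we may take for $K$ any subspace of dimension $n-p$ independent of $R$. Let $O$ be an independent Haar orthogonal matrix, and let $K$ be spanned by $n-p$ top eigenvectors of $X=(O+O^\top)/2$. Put $S_\phi=(e^{i\phi}R+e^{-i\phi}R^\top)/2$. Then $\cos\gamma=\max_\phi\|PS_\phi P\|$. The limits of $X$ and $S_\phi$ are free and arcsine.

Fix $1-\tau<q'<q<1$. Take a continuous $g$ with values in $[0,1]$ that equals $1$ on the upper interval of arcsine mass $q'$ and vanishes outside the upper interval of mass $q$. For large $n$ we have $P=Pg(X)$, so
$$\limsup\|PS_\phi P\|\le\lim\|g(X)S_\phi g(X)\|\le\sqrt{q(2-q)} .$$
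The map $\phi\mapsto S_\phi$ is $1$-Lipschitz, so the bound also holds for the maximum over $\phi$. Letting $q\downarrow1-\tau$ gives $\limsup\cos\gamma\le\sqrt{1-\tau^2}$.

As $q\downarrow1-\tau$, the matrices $g(X)$ approximate $P$ in normalized Hilbert–Schmidt norm. Hence the empirical spectral law of the real matrix $PS_0P$ on $K$ converges to (7) with $q=1-\tau$. Its largest eigenvalue is at most $\cos\gamma$ and has lower limit at least $\sqrt{1-\tau^2}$. Both limits follow.

The law (7) is symmetric and has no atom. So the form $\langle v,Rv\rangle$ on $K$ has $(\frac12-o(1))(n-p)$ eigenvalues of each sign. For large $n$ it is indefinite on every subspace of $K$ of codimension at most $3(n-p)/7$.

Successively choose unit vectors $v_i\in K$ with $\langle v_i,Rv_i\rangle=0$ that are orthogonal to $v_l$, $Rv_l$ and $R^\top v_l$ for all $l<i$. This yields at least $(n-p)/7$ vectors. The space $\mathcal E=R^\top\operatorname{span}(v_i)$ satisfies $R\mathcal E\subseteq K$ and $\mathcal E\perp R\mathcal E$.

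Up to a rotation, $K$ and $R^\top K$ are distributed as the ranges of independent $n\times(n-p)$ Gaussian matrices $G_1,G_2$. When $\tau>1/2$, the matrix $[G_1\ G_2]$ has condition number at most some $C(\tau)$ with probability tending to one. Then $|P^\perp e|\ge|e|/C(\tau)$ on $R^\top K$, which contains $\mathcal E$. So the gain is at least $b_-/C(\tau)$. ∎

**Proof of Lemma 4.** Set
$$\ell=2+\Big\lfloor\frac{3}{\cos\vartheta-\cos\gamma_0}\Big\rfloor,\qquad J=1+\Big\lceil\ell\log\frac{a_+}{a_-}\Big\rceil,\qquad L=2\ell J .$$
Suppose that a sequence as in the lemma exists. By Lemma 1(a), none of its terms is zero. Normalize them to unit length and put $a_j=\|Gv_j\|$. Then $\langle v_j,Gv_{j-1}\rangle\ge a_{j-1}\cos\vartheta$.

Let $g_j=\sum_{i<j}\log a_i$ for $0\le j\le L$. We first find integers $s,t$ with $t-s\ge\ell$ such that $g_j\ge\tilde g_j-\frac12$ on $[s,t]$, where $\tilde g$ is the chord of $g$ over that interval.

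Consider the greatest convex minorant of $g$. Its slopes lie in $[\log a_-,\log a_+]$, and its contact points with $g$ include $0$ and $L$. If two consecutive contact points are at least $\ell$ apart, take them as $s$ and $t$. Otherwise there are $J$ consecutive intervals, with lengths in $[\ell,2\ell]$, whose endpoints are contact points. On one of them the slope of the minorant varies by at most $1/\ell$. There the minorant lies at most $(2\ell/4)/\ell=\frac12$ below its chord, as required.

Put $c_j=\exp(g_j-\tilde g_j)$. Then $c_s=c_t=1$, $c_j^2\ge1/3$ and $a_jc_j=\mu c_{j+1}$, where $\log\mu$ is the slope of the chord. Apply (4) to $V_j=c_jv_j$ for $s\le j<t$. With $S=\sum_{s<j<t}c_j^2$, this gives
$$\mu S\cos\vartheta\le\mu(S+1)\cos\gamma_0 .$$
Hence $S\le1/(\cos\vartheta-\cos\gamma_0)$. This contradicts $S\ge(\ell-1)/3$. ∎

**Proof of Lemma 5.** We show that the derivatives of the states still obey the inequality (3) after all oscillations finer than polynomial scales are removed. Lemma 4 then applies to what remains.

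Suppose that the lemma fails. Then for every $i\ge2$ there is an instance, with dimensions $n_i,p_i$ and the same constants in Assumptions 1 and 2, such that
$$\mathbb P\big(|h_i|\ge M_i^{-i}\big)\le1/i,\qquad M_i=ip_i. \tag{8}$$
To see this, take $C=i^2$ and $c=1/i$. We usually omit the index $i$.

*Step 1: a limiting Hilbert space.* A *field* is a sequence $Z=(Z_i)$ of measurable vector-valued functions on $\mathbb R^{Lp_i}$ with $\sup_{i,U}|Z_i(U)|<\infty$. It is *tame*, with exponent $\beta_0\ge0$, if each $Z_i$ is $M_i^{\beta_0}$-Lipschitz. Since $M_i\ge2$, the tame fields with given target spaces form a linear space.

On fields with values in $\mathbb R^{n_i}$, define
$$\langle Z,Z'\rangle=\lim_i\mathbb E\langle Z_i(U),Z_i'(U)\rangle,$$
where the limit is along a fixed nonprincipal ultrafilter. Identify fields at distance zero and complete. Let $\mathcal L$ be the closure of the tame fields, and let $\Pi$ be the orthogonal projection onto $\mathcal L$.

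The sequences of matrices $A$, $A^\top$ and $P$ act boundedly and preserve $\mathcal L$. In particular $A$ commutes with $\Pi$. By Lemma 2 and continuity, the subspace $\mathcal K=P\mathcal L$ and the map $G=A^\top$ satisfy the hypotheses of Lemma 4.

*Step 2: difference quotients.* Let $\psi=(\psi_0,\dots,\psi_{L-1})$ be a tame field with values in $\mathbb R^{Lp}$ and exponent $\beta_0$. For $\beta\ge\beta_0+2$, put $s=M^{-\beta}$ and
$$\Phi_\tau(U)=U+\tau s\,\psi(U),\qquad0\le\tau\le1 .$$
The map $s\psi$ is $M^{-2}$-Lipschitz, so $\Phi_\tau$ is a bijection with a $2$-Lipschitz inverse. A change of variables gives $\mathbb E\,g(U)=\mathbb E[g(\Phi_\tau U)W_\tau]$ for bounded $g$, where
$$W_\tau=\det(I+\tau sD\psi)\exp\big(-\tau s\langle U,\psi\rangle-\tau^2s^2|\psi|^2/2\big).$$
We have $|\log W_\tau|\le\big(2Lp+C_\psi(1+|U|)\big)/M^2$, which tends to zero in probability. Since $\mathbb EW_\tau=1$,
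$$\sup_\tau\mathbb E|W_\tau-1|=2\sup_\tau\mathbb E(1-W_\tau)_+\to0. \tag{9}$$

Let $F$ be a sequence of maps into $\mathbb R^{n_i}$ with uniformly bounded Lipschitz constants. Define
$$\partial F=DF\,\psi,\qquad\Delta_\beta F=(F\circ\Phi_1-F)/s .$$
The first is a field, defined almost everywhere, and the second is a tame field. Each $\Phi_\tau$ is bi-Lipschitz, so Fubini's theorem gives, for almost every $U$,
$$\Delta_\beta F(U)=\int_0^1DF(\Phi_\tau U)\,\psi(U)\,d\tau .$$
Replacing $\psi(U)$ by $\psi(\Phi_\tau U)$ costs $O(M^{-2})$. Using (9), we obtain for every tame $\varphi$
$$\langle\Delta_\beta F,\varphi\rangle=\langle\partial F,\varphi^\beta\rangle,\qquad\varphi^\beta=\int_0^1\varphi\circ\Phi_\tau^{-1}\,d\tau. \tag{10}$$
The field $\varphi^\beta$ is tame, and $\|\varphi^\beta\|\le\|\varphi\|$ by (9). Moreover, $\|\varphi^\beta-\varphi\|=0$ once $\beta$ exceeds the exponent of $\varphi$.

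Taking $\varphi=\Delta_\beta F$ in (10) gives $\|\Delta_\beta F\|\le\|\Pi\,\partial F\|$. For a fixed tame $\varphi$ and large $\beta$, (10) and (3) now give
$$\langle\partial x_t-m\,\partial y_t,\varphi\rangle=\langle\Delta_\beta x_t-m\Delta_\beta y_t,\varphi\rangle\le r\|\Delta_\beta y_t\|\|\varphi\|\le r\|\Pi\,\partial y_t\|\|\varphi\| .$$
Therefore
$$\|\Pi\,\partial x_t-m\,\Pi\,\partial y_t\|\le r\|\Pi\,\partial y_t\|\qquad\text{for every tame }\psi. \tag{11}$$

*Step 3: the contradiction.* Both $\Pi\,\partial x_t$ and $\Pi\,\partial y_t$ are linear in $\psi$. As in Section 4, (11) yields operators $H_t$ on $\mathcal L$, independent of $\psi$, with $\|H_t-mI\|\le r$ and $\Pi\,\partial x_t=H_t\Pi\,\partial y_t$. We also have
$$\Pi\,\partial y_t=A\,\Pi\,\partial x_{t-1}+B\psi_{t-1},\qquad\partial x_0=0 .$$
The constant field $w$ is a unit vector of $\mathcal L$. Define $v_j\in\mathcal L$ by (5), reading transposes as adjoints. Then
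$$\sum_{j=0}^{L-1}\langle v_j,B\psi_{L-1-j}\rangle=\langle w,\partial x_L\rangle=\langle w,\Delta_\beta x_L\rangle=\lim_i\mathbb E\,\frac{h(\Phi_1U)-h(U)}s .$$
The last quotient is uniformly bounded. By (8) and (9), its absolute value is at most $2M_i^{\beta-i}$ with probability tending to one. So the limit is zero for every tame $\psi$.

If $Z$ is tame, so is $(B^\top B)^{-1}B^\top Z$, and its image under $B$ is $P^\perp Z$. Hence $\langle v_j,P^\perp Z\rangle=0$ for all tame $Z$, which means that every $v_j$ lies in $\mathcal K$. Since $\|v_0\|\ge\lambda$, this contradicts Lemma 4. ∎

**Proof of Lemma 6.** Put $\Delta=\cos\vartheta-\cos\gamma_0$ in the quadratic case, and $\Delta=\cos\vartheta-\cos(\gamma_0/2)$ otherwise. Take $L=\lceil3/\Delta\rceil$.

It suffices to prove that $\operatorname{Var}h\ge c$. Indeed, Gaussian concentration gives $\mathbb E(h-\mathbb Eh)^4\le C$. Then $\mathbb Eh^4\le C(\mathbb Eh^2)^2$, and the Paley–Zygmund inequality applies.

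We do not use $\nabla f(0)=0$ here. Mollification preserves (3) and changes $h$ by a uniformly small amount, so we may assume that $f$ is smooth. Then (5) and (6) hold with $H_t=\nabla^2f(y_t)$, which depends only on $u_0,\dots,u_{t-1}$.

*Step 1: conditioning on the past.* For $-1\le j<L$, let $\Pi_j$ be conditional expectation given $u_0,\dots,u_{L-2-j}$. Thus $\Pi_{-1}=I$ and $\Pi_{L-1}=\mathbb E$. The vectors $\bar v_j=\Pi_jv_j$ satisfy
$$\bar v_j=\Pi_jH_{L-j}A^\top\bar v_{j-1}\qquad(j\ge1).$$
The scalar variables $\xi_j=u_{L-1-j}^\top B^\top\bar v_j$ are centered and mutually orthogonal. Gaussian integration by parts and (6) give $\mathbb E\,h\xi_j=\mathbb E\xi_j^2=\|B^\top\bar v_j\|^2$. By Bessel's inequality,
$$\operatorname{Var}h\ge b_-^2\sum_{j<L}\|P^\perp\bar v_j\|^2. \tag{12}$$

*Step 2: a normalized sequence in $K$.* Let $\hat v_0=\bar v_0$ and $\hat v_j=\Pi_jH_{L-j}A^\top P\hat v_{j-1}$. Since $\Lambda\alpha<1$,
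$$\|\bar v_j-\hat v_j\|\le\|\bar v_{j-1}-\hat v_{j-1}\|+\|P^\perp\bar v_{j-1}\| .$$
Hence $\|P^\perp\hat v_j\|\le\sum_{i\le j}\|P^\perp\bar v_i\|$.

Starting from $q_0=w$, define recursively
$$Y_j=\rho_jH_{L-j}q_j,\quad V_j=P\Pi_jY_j,\quad e_j=P^\perp\Pi_jY_j,\quad d_j=Y_j-\Pi_jY_j,\quad q_{j+1}=R^\top V_j .$$
Here the number $\rho_j\in[1/\Lambda,1/\lambda]$ is chosen so that $\|Y_j\|=\|q_j\|$. Then $\Pi_jY_j=\alpha^{-j}\rho_0\cdots\rho_j\,\hat v_j$. Put $\varepsilon^2=\sum_{j<L}\|e_j\|^2$. By (12), $\operatorname{Var}h\ge c\varepsilon^2$, so it remains to prove that $\varepsilon\ge\Delta/2$.

Orthogonality gives
$$\|q_j\|^2=\|V_j\|^2+\|e_j\|^2+\|d_j\|^2,\qquad\|q_{j+1}\|=\|V_j\|. \tag{13}$$
Let $S=\sum_{j<L}\|q_j\|^2\ge1$. By Lemma 1(a) and the Cauchy–Schwarz inequality,
$$S\cos\vartheta\le\sum_{j<L}\langle q_j,Y_j\rangle\le Q+\varepsilon S,\qquad Q:=\sum_{j<L}\langle q_j,V_j+d_j\rangle. \tag{14}$$

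*Step 3: quadratic $f$.* All these vectors are deterministic, so $d_j=0$. Lemma 2 gives $Q\le1+S\cos\gamma_0$, and hence $\Delta\le1/S+\varepsilon$. If $\varepsilon>1/2$ we are done. Otherwise (13) gives $S\ge3L/4$, and $\varepsilon\ge\Delta/2$ follows.

*Step 4: general $f$.* Split $L^2$ into the orthogonal subspaces $\mathcal D_i=\operatorname{ran}(\Pi_{i-1}-\Pi_i)$ for $0\le i<L$, and the space $\mathcal D_L$ of constants. Deterministic matrices commute with the projections onto these subspaces. We have $d_j\in\mathcal D_j$, and $V_j=\sum_{i>j}V_j^i$ with $K$-valued components $V^i_j\in\mathcal D_i$. Consequently,
$$Q=\sum_{i=1}^{L-1}\Big[\sum_{j=1}^{i-1}\langle R^\top V^i_{j-1},V^i_j\rangle+\langle R^\top V^i_{i-1},d_i\rangle\Big]+\Big[\langle w,V_0^L\rangle+\sum_{j=1}^{L-1}\langle R^\top V^L_{j-1},V^L_j\rangle\Big].$$
Each bracket consists of a sequence in $K$ with an unconstrained vector at just one of its ends. Lemma 9 in Appendix B shows that one such end costs at most a factor of two in the angle.

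To apply that lemma, fix $i$ and set
$$t_j=\frac{|\langle R^\top V^i_{j-1},V^i_j\rangle|}{\|V^i_{j-1}\|\,\|V^i_j\|}\in[0,1],\qquad1\le j<i,$$
with $t_j=0$ if the denominator vanishes. Lemma 2, applied to suitably signed scalar multiples of the $V_j^i$, verifies the hypothesis of Lemma 9.

Use Lemma 9 with $c_0=1$ for the last bracket. For the other brackets use it in reversed order, with $c_0=\|d_i\|$. Summing and then applying (13) gives
$$Q\le\cos\frac{\gamma_0}2\Big(\frac12+\sum_{j<L}\|V_j\|^2+\frac12\sum_{j<L}\|d_j\|^2\Big)\le\cos\frac{\gamma_0}2\Big(S+\frac12\|q_L\|^2\Big).$$
The norms $\|q_j\|$ are nonincreasing, so $\|q_L\|^2\le S/L$. Now (14) gives $\Delta\le1/(2L)+\varepsilon$, and hence $\varepsilon\ge\Delta/2$. ∎

**Proof of Lemma 7.** Let $d=n+p$, and fix $w=(w',w'')\in\mathbb R^d$ with $|w|\ge1/2$. One of $|w'|$ and $|w''|$ is at least $1/3$. Given $\mathcal G_{i-1}$, the variable $\langle w'',u_{t_i}\rangle$ is centered Gaussian and independent of $\langle w',x_{t_i}\rangle$. By its symmetry and the hypothesis,
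$$\mathbb P\big(|\langle w,z_{t_i}\rangle|\ge\eta/3\ \big|\ \mathcal G_{i-1}\big)\ge c .$$
The number of these events with $i\le T/(L+1)$ stochastically dominates a binomial variable. Chernoff's bound therefore gives, for some $\epsilon=c\eta\le1/2$,
$$\mathbb P\big(w^\top\Sigma w\le4\epsilon^2T\big)\le e^{-cT}. \tag{15}$$

Since $|x_t|\le\Lambda a_+|x_{t-1}|+\Lambda b_+|u_{t-1}|$, we have $\operatorname{tr}\Sigma\le C\sum_{t<T}|u_t|^2$. This is at most $CdT$ with probability at least $1-e^{-T}$. On that event, $\Gamma=I+\Sigma/T$ satisfies $\det\Gamma\le C^d$ by the arithmetic–geometric mean inequality.

Suppose that, in addition, $w_0^\top\Sigma w_0\le\epsilon^2T$ for a unit vector $w_0$. Every $w$ in the ellipsoid $(w-w_0)^\top\Gamma(w-w_0)\le\epsilon^2$ then satisfies $1/2\le|w|\le2$ and $w^\top\Sigma w\le4\epsilon^2T$. This ellipsoid fills a fraction at least $(c\epsilon)^d$ of the ball of radius $2$. By (15), the expected fraction of such $w$ is at most $e^{-cT}$. Markov's inequality yields
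$$\mathbb P\big(\lambda_{\min}(\Sigma)\le\epsilon^2T\big)\le e^{-T}+(c\epsilon)^{-d}e^{-cT},$$
which is at most $\delta$ for the stated $T$. ∎

**Proof of Lemma 8.** We construct a function $\psi$ that behaves like a linear coordinate over bounded distances, but is nearly zero on typical data. The $k$ maps then turn coordinate $0$ into $\psi$. Constants in this proof depend only on $k,\vartheta,b$.

Let $\phi=\pi/(2k)<\vartheta$, and choose $\rho>1$ with $\rho^2\sin\phi<\sin\vartheta$. Let $s$ be a smooth, odd, $2\pi$-periodic function such that $|s'|\le\rho$ and $(s')^2$ has mean one. A slightly mollified and rescaled triangle wave has these properties. Put $\epsilon=N^{-1/4}$ and
$$\psi(\xi)=\frac{\epsilon}{\sqrt N}\sum_{l=1}^Ns(\xi_l/\epsilon),\qquad\zeta(\xi)=(\xi_0,\psi(\xi))\in\mathbb R^2 .$$
Then $|\nabla\psi|\le\rho$ and $\|\nabla^2\psi\|\le C\epsilon$ everywhere. The Jacobian $J=D\zeta$ satisfies $JJ^\top=\operatorname{diag}(1,|\nabla\psi|^2)$.

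Let $a_j=(\sin j\phi,\cos j\phi)$, so that $a_0=(0,1)$ and $a_k=(1,0)$. Lemma 1(b) gives symmetric $2\times2$ matrices $S_j$ with
$$\|S_j\|=\sin\phi,\qquad(I+S_j)a_j=\cos\phi\;a_{j-1}. \tag{16}$$
Write $\zeta^\top S_j\zeta/2$ in an orthonormal eigenbasis of $S_j$. Replace each $t^2/2$ by the even function whose derivative is $t$ clipped to $[-M,M]$, where $M=c_0/\epsilon$. Call the result $Q_j$. Its gradient is $\sin\phi$-Lipschitz, and
$$|\nabla Q_j(\zeta)|\le\min\{|\zeta|,2M\},\qquad|\nabla Q_j(\zeta)-S_j\zeta|\le|\zeta|^2/M .$$

Set $F_j=Q_j\circ\zeta$, an even function. Its gradient $J^\top\nabla Q_j(\zeta)$ has Lipschitz constant at most $\rho^2\sin\phi+2CM\epsilon$. This is at most $\sin\vartheta$ when $c_0$ is small enough.

Write $\zeta^j=\zeta(\xi^j)$ and $\omega=\big||\nabla\psi(\xi^0)|^2-1\big|$. Since $|\xi^j-\xi^{j-1}|\le\rho|\zeta^{j-1}|$, induction gives $|\zeta^j|+|\xi^j-\xi^0|\le C|\zeta^0|$. So $\|JJ^\top-I\|\le\omega+C\epsilon|\zeta^0|$ at each point $\xi^j$. Taylor's formula now gives
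$$\big|\zeta^j-(I+S_j)\zeta^{j-1}\big|\le C\big(\epsilon|\zeta^0|^2+\omega|\zeta^0|\big).$$
Take the inner product with $a_j$, use (16) and the symmetry of $S_j$, and iterate over $j$. Since $\langle a_k,\zeta^k\rangle=\xi_0^k$ and $\langle a_0,\zeta^0\rangle=\psi(\xi^0)$,
$$|\xi_0^k|\le|\psi(\xi^0)|+C\big(\epsilon|\zeta^0|^2+\omega|\zeta^0|\big). \tag{17}$$

Given $\xi'$, the variables $s(\xi^0_l/\epsilon)$ are independent and bounded. The Fourier series of $s$ converges absolutely and has no constant term. So their conditional means are $O(e^{-b^2/(2\epsilon^2)})=O(N^{-1/2})$, and their sum has fourth moment $O(N^2)$. The same holds with $(s')^2-1$ in place of $s$. Thus
$$\mathbb E\,\psi(\xi^0)^4\le C\epsilon^4,\qquad\mathbb E\,\omega^4\le CN^{-2}.$$
Squaring (17) and applying the Cauchy–Schwarz inequality gives $\mathbb E(\xi^k_0)^2\le C\epsilon^2\big(1+\mathbb E(\xi_0^0)^4\big)$. ∎

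## B Auxiliary lemma

**Lemma 9** (one free end). Let $\gamma_0\in(0,\pi/2]$ and $t_1,\dots,t_{\ell-1}\in[0,1]$. Suppose that
$$\sum_{j=1}^{\ell-1}t_jc_jc_{j+1}\le\cos\gamma_0\sum_{j=1}^\ell c_j^2\qquad\text{for all }c_1,\dots,c_\ell\ge0 .$$
Then, for all $c_0,\dots,c_\ell\ge0$,
$$c_0c_1+\sum_{j=1}^{\ell-1}t_jc_jc_{j+1}\le\cos\frac{\gamma_0}2\Big(\frac{c_0^2}2+\sum_{j=1}^\ell c_j^2\Big).$$

*Proof.* The hypothesis covers all terms after the first vanishing $t_j$, so we may assume that every $t_j$ is positive. Put $t_0=1$ and $t_\ell=c_{\ell+1}=0$.

By the Perron–Frobenius theorem, the best constant in the conclusion is attained at a strictly positive vector $(c_0,\dots,c_\ell)$. This constant lies in $(0,1)$, because $c_jc_{j+1}\le(c_j^2+c_{j+1}^2)/2$ and $c_\ell>0$. Write it as $\cos\sigma$ with $0<\sigma<\pi/2$. The optimality equations are
$$c_1=c_0\cos\sigma,\qquad t_{j-1}c_{j-1}+t_jc_{j+1}=2c_j\cos\sigma\quad(1\le j\le\ell).$$

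The numbers $\nu_j=t_jc_{j+1}/c_j\ge0$ satisfy $\nu_0=\cos\sigma$ and $\nu_j=2\cos\sigma-t_{j-1}^2/\nu_{j-1}$. Since $t_{j-1}\le1$, induction gives
$$\nu_j\ge\frac{\cos((j+1)\sigma)}{\cos(j\sigma)}\qquad\text{when }(j+1)\sigma\le\pi/2. \tag{18}$$

Let $s_j=\sin\min\{j\sigma,\pi/2\}$, a nondecreasing sequence. We claim that
$$2s_{j-1}\cos\sigma+\nu_j(s_{j+1}-s_{j-1})\ge2s_j\cos2\sigma\qquad(1\le j\le\ell). \tag{19}$$
We use the identity
$$\cos\sigma\sin((j-1)\sigma)+\sin\sigma\cos((j+1)\sigma)=\cos2\sigma\sin(j\sigma)$$
and distinguish three cases.

- If $(j+1)\sigma\le\pi/2$, then $s_{j+1}-s_{j-1}=2\cos(j\sigma)\sin\sigma$. The claim follows from (18) and the identity.
- If $j\sigma\le\pi/2<(j+1)\sigma$, the second term in the identity is negative. So the first term of (19) already suffices.
- If $j\sigma>\pi/2$, then $s_j=1$ and $s_{j-1}\ge\cos\sigma$. The claim follows from $\cos^2\sigma\ge\cos2\sigma$.

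By the optimality equations, the left side of (19) equals $(t_{j-1}c_{j-1}s_{j-1}+t_jc_{j+1}s_{j+1})/c_j$. Multiply (19) by $c_j^2s_j$ and sum over $j$. Since $s_0=0$,
$$\sum_{j=1}^{\ell-1}t_j(c_js_j)(c_{j+1}s_{j+1})\ge\cos2\sigma\sum_{j=1}^\ell(c_js_j)^2 .$$
The hypothesis now gives $\cos2\sigma\le\cos\gamma_0$, that is, $\sigma\ge\gamma_0/2$. ∎
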